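# Learning to Pair Users Without Clustering Them: Optimal and Adaptive User Selection for Cellular Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-user scheduler must learn from acknowledgements which users to pair and at what rates. When $n$ users are paired in each of $T$ frames, general bandit algorithms guarantee regret $\tilde O(n^{3/2}\sqrt T)$. Clustering similar users has been proposed to reduce the cost of learning, with user selection left to a heuristic. We show that the minimax regret of joint user and rate selection with $L$ unknown clusters is $\tilde\Theta(n\sqrt{LT})$, for fixed channel-state and rate alphabets and $4\le L\le\min\{n,T\}$. One algorithm attains this rate for every $L$ simultaneously. It solves one weighted matching problem per frame, never forms clusters, and needs no assumption on their separation or sizes. The result follows from a guarantee for every environment, clustered or not: the regret is $\tilde O(n\sqrt{(1+\kappa)T})$, where $\kappa$ is the smallest squared Euclidean norm of an optimal fractional schedule. The algorithm charges each pair a fixed random toll and tunes itself from the tolls it pays. Its analysis rests on a theorem about random costs on faces of the matching polytope. A variant keeps the average backlog per user at $\tilde O(L^2/\varepsilon)$ under traffic slack $\varepsilon$.**

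***Index Terms*—User selection, Online learning, Matching bandits, Minimax regret, Scheduling**

## I. Introduction

Multi-user transmission serves two users on one resource block. Its success depends on the users, their channel states and their rates, in a way that varies between deployments. A scheduler that learns this dependence faces about $n^2/2$ pairs. If it learns about each pair separately, its cost per user grows with the population of the cell.

Tariq et al. [1] proposed to exploit the fact that many users behave alike. Their algorithm samples every pair, recovers $L$ user clusters under separability assumptions, and learns rates for each pair of clusters. They prove regret $\tilde O(L^{2/3}T^{2/3})$ against a genie that must use the same pair as the learner. The choice of pair, which gives a significant gain in their simulations, is made by a heuristic. This leaves open how much clusters can reduce the cost of learning *whom to pair*, and whether that reduction is available efficiently when $L$ is unknown.

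We answer both questions for finite sets of channel states and rates. The benefit of clusters turns out to be redundancy: they create many optimal schedules, and the scheduler needs to find only one. Our contributions are as follows.

**A guarantee for every environment:** We give a polynomial-time algorithm with regret $\tilde O(n\sqrt{(1+\kappa)T})$ against a genie that chooses both pairs and rates (Theorem 1). The parameter $\kappa\le n/2$ measures how much optimal schedules must overlap. The algorithm is not told $\kappa$. With $L$ clusters, $\kappa=O(L)$, so the regret per user is $\tilde O(\sqrt{LT})$. The theorem also covers approximate clusters and users who arrive and depart.

**Matching lower bounds:** This rate cannot be improved beyond logarithms, even with knowledge of $L$ and unlimited computation (Theorem 2). With $B$ resource blocks, $M$ rate vectors and a long horizon, the minimax regret is $\tilde\Theta(n\sqrt{MT\min\{L,B\}})$. Thus clusters help in the worst case only when there are fewer clusters than resource blocks.

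**Queue-driven scheduling:** The dependence on $n$ stays nearly linear when priorities react to past decisions. The same holds for the total backlog of a MaxWeight variant (Theorem 3).

### A. Related Work

Learning rate regions from acknowledgements was studied in [2] and extended to user clusters in [1]. Those papers allow continuous channel states and rates, so our theorems do not contain theirs. We use finite alphabets, as cellular standards do. In exchange we treat user selection and drop their assumptions on separation, class probabilities and noise.

Learning a matching is a combinatorial semi-bandit problem [3]. The general bound of Kveton et al. [4] gives $\tilde O(n^{3/2}\sqrt T)$. Sentenac et al. [5] obtain gap-dependent regret nearly linear in $n$ for rank-one rewards. Tang et al. [6] treat low-rank bipartite rewards by exploring and then committing. Team formation with two types and a known payoff rule appears in [7], [8]. Bandits with clustered users [9], [10] assign arms to individual users, with no matching constraint between users. We know of no earlier bound in terms of the norm of a fractional optimum, or one that is optimal over the whole range of $L$.

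Several of our ingredients have precedents. Subsampling helps when many arms are optimal, although Zhu and Nowak [11] show that optimal adaptation to their number is impossible. Their obstruction concerns regret below the square root of the number of arms times $T$, a range our bound does not enter. Sparse compatibility graphs can retain the benefits of full flexibility in queueing [12]. Fixed random perturbations are used, for a different purpose, in [13], and our price update has the self-confident form of [14]. The queueing result uses the drift method of [15]; MaxWeight with confidence bounds is analyzed in [16].

Theorem 4 belongs to the study of random assignment costs begun by Walkup [17]. Dyer, Frieze and McDiarmid [18] bound such costs by the largest coordinates of a feasible point, and Frieze and Johansson [19] study random graphs and discuss regular ones. We need a bound in terms of the squared norm, within a prescribed face, for non-bipartite graphs. We borrow the use of cut sampling for matchings from Goel, Kapralov and Khanna [20], and the removal of weak cuts from Benczúr and Karger [21].

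**Notation:** $\|\cdot\|$ is the Euclidean norm, and $x(F)=\sum_{e\in F}x_e$. Matchings are identified with their indicator vectors. The letters $c,C$ denote positive absolute constants that may change between uses, and a tilde in $\tilde O,\tilde\Theta$ hides logarithmic factors. If $Z$ is a sum of independent nonnegative variables, each constant or bounded by $a$, then by the Chernoff bound each of
$$Z\le 2\,\mathbb EZ+a\ell,\qquad Z\ge \tfrac12\mathbb EZ-a\ell \tag{1}$$
holds with probability at least $1-\exp(-\ell)$.

## II. System Model and Definitions

### A. Frames, schedules and feedback

There are $n\ge2$ users, $Q$ channel states and $M$ rate vectors $r=(r_1,r_2)\ge0$ with $r_1+r_2\le1$. The set of rate vectors is closed under swapping coordinates.

In frame $t\le T$ the scheduler observes a *context*. It consists of the set $\mathcal U_t$ of active users, their states $q_i(t)$, their weights $w_i(t)\in[0,1]$, and a number $B_t\le B$ of resource blocks, where $B\ge 1$. The scheduler chooses a matching $A_t$ of at most $B_t$ pairs of active users, and a rate vector for each pair.

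A scheduled pair $e=\{i,j\}$ returns one acknowledgement bit. Given the past and the current schedule, this bit is 1 with an unknown probability $p_{ij}(q_i,q_j,r)$, which does not depend on the order in which the two users are listed. Bits in the same frame may be dependent. A success earns $w_ir_1+w_jr_2$.

The *environment* is the collection $p$. An *arm* is a pair together with its two states and a rate vector. Each pair has $J=Q^2M$ arms.

**Definition 1.** *An environment has $L$ clusters if the users can be divided into at most $L$ sets so that $p_{ij}$ depends only on the sets containing $i$ and $j$.*

Except in Theorem 3, the contexts are arbitrary but fixed in advance. By conditioning, this includes any exogenous channel process, such as the i.i.d. process of [1].

The scheduler knows $T$ and a number $P\ge n$ that bounds the number of pairs ever active together. It can always take $P=n^2$. We write $\Lambda=\ln(2nJT)$.

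### B. Reward and regret

Let $\mathcal X_t$ be the convex hull of the matchings feasible in frame $t$. Define
$$\theta_t(e)=\max_r\,(w_ir_1+w_jr_2)\,p_{ij}(q_i,q_j,r),\qquad \mathrm{OPT}_t=\max_{x\in\mathcal X_t}\langle\theta_t,x\rangle .$$
Let $g_t\le\langle\theta_t,A_t\rangle$ be the mean reward of the chosen schedule, and put $d_t=\mathrm{OPT}_t-g_t\ge0$. The regret is $R(T)=\mathbb E\sum_td_t$.

### C. Rigidity

**Definition 2.** *The rigidity of frame $t$ is*
$$\kappa_t=\min\{\|x\|^2:x\in\mathcal X_t,\ \langle\theta_t,x\rangle=\mathrm{OPT}_t\}.$$

Equivalently, draw two matchings independently from a distribution on optimal matchings. Then $\kappa_t$ is the least possible expected number of pairs they share.

**Lemma 1.** *Always $\kappa_t\le B_t$. With $L$ clusters, $\kappa_t\le L^2J$. If, in addition, users in the same state have the same weight, then $\kappa_t\le LQ$.*

*Proof.* The first claim follows from $\|x\|^2\le\sum_ex_e$.

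For the second, order each pair of an optimal schedule. Group the pairs into at most $L^2J$ *blocks* according to their two clusters, two states and rate vector. Within a block, every bijection between first and second members earns the same reward. For a block of $k$ pairs, the average of these bijections has $k^2$ entries equal to $1/k$, and hence squared norm 1.

For the third, call a set of active users with a common cluster and state a class. Average an optimal matching over all permutations that preserve classes. The resulting $x$ is optimal. If the class of $i$ has $k$ members, symmetry and the degree constraint at $j$ give $x_{ij}\le2/k$. Hence $\sum_jx_{ij}^2\le2/k$. Summing over $i$ gives $2\|x\|^2\le2LQ$. □

## III. Joint User and Rate Selection Algorithm

### A. Algorithm overview

Each pair receives a random *toll* $u_e$, drawn once. The scheduler maximizes an optimistic estimate of the reward, minus a price $\lambda_t$ times the tolls.

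Informally, a price $\lambda$ limits the total cost of exploration to about $n^2/\lambda$, because pairs with high tolls are abandoned early. Among the many optimal schedules, one has total toll about $\kappa$, so the price costs about $\lambda\kappa$ per frame. The best price balances these terms and depends on the unknown $\kappa$. We prove that the tolls actually paid are an adequate substitute for $\kappa$.

**Algorithm 1** Optimistic matching with random tolls

1. Draw $u_e$ uniformly from $[0,1]$, independently for all pairs. Set $G=7\sqrt{PJ\Lambda^3}$ and $V_0=1$.
2. For $t=1,\dots,T$:
   - Set $\lambda_t=4G/\sqrt{V_{t-1}}$.
   - For an arm used $N$ times with empirical mean $\hat p$, set $\bar p=\min\{1,\hat p+\sqrt{2\Lambda/N}\}$. If $N=0$, set $\bar p=1$.
   - Choose a feasible schedule maximizing $\sum_{e=\{i,j\}\in A_t}\big[(w_ir_1+w_jr_2)\,\bar p_{ij}(q_i,q_j,r)-\lambda_tu_e\big]$, where $r$ is the rate vector assigned to $e$.
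   - Observe the acknowledgements. Set $v_t=1+u(A_t)$ and $V_t=V_{t-1}+v_t$.

Once the best rate is chosen for each pair, the maximization is one weighted perfect matching problem on at most $2n$ vertices (see the proof of Lemma 4). It takes polynomial time [22].

### B. Theoretical results

**Theorem 1.** *For every environment and every sequence $y_t\in\mathcal X_t$, Algorithm 1 satisfies*
$$R(T)\le\frac43\sum_{t}\big(\mathrm{OPT}_t-\langle\theta_t,y_t\rangle\big)+C\Lambda^{9/2}\sqrt{PJ\sum_t\big(1+\|y_t\|^2\big)} .$$
*In particular, $R(T)\le C\Lambda^{9/2}\sqrt{PJ\sum_t(1+\kappa_t)}$.*

**Corollary 1.** *Suppose users in the same state have the same weight. For every $L$ and $\varepsilon\ge0$ such that $p$ is uniformly within $\varepsilon$ of an environment with $L$ clusters,*
$$R(T)\le \tfrac43\varepsilon nT+C\Lambda^{9/2}\sqrt{PJT\min\{LQ,B\}} .$$

*Proof.* Let $y_t$ be the minimum-norm optimum of the clustered environment. It loses at most $\varepsilon n$ in the true environment, and Lemma 1 bounds its norm. □

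For fixed $Q$ and $M$, this gives three consequences.

1. Exact clusters give regret $\tilde O(n\sqrt{LT})$.
2. Suppose each user is active during one interval, with at most $s$ users active at once. Charging each pair to its later arrival shows that $P=ns$ suffices. The regret is then $\tilde O(\sqrt{nsLT})$.
3. Suppose $p$ is a Lipschitz function of unobserved user positions in $[0,1]^k$. Taking $L=O(\varepsilon^{-k})$ gives regret $\tilde O(nT^{(k+1)/(k+2)})$, without knowledge of $k$.

**Theorem 2.** *Let $n\ge5$ and $4\le L\le n$, with $Q=1$, unit weights and $B_t=B$. For a suitable set of rate vectors, every scheduler has an environment with $L$ clusters and a constant context in which:*

*(a) $R(T)\ge cn\min\{T,\sqrt{LT}\}$, if $M=1$ and $B\ge\lfloor n/2\rfloor$;*

*(b) $R(T)\ge cn\sqrt{MT\min\{L,B\}}$, if $T\ge n^2M/\min\{L,B\}$.*

These environments have $\kappa_t\le\min\{L,B\}$. The dependence on rigidity in Theorem 1 is therefore optimal throughout its range, up to logarithms.

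**Theorem 3.** *Suppose there are $L$ clusters.*

*(a) If contexts may depend arbitrarily on the past, Algorithm 1 with $P=n^2$ has $R(T)\le C\Lambda^{7/2}L^2J^{3/2}n\sqrt T$.*

*(b) In the queueing model of Section VII with slack $\varepsilon$, there is a polynomial-time scheduler that knows neither $L$ nor $\varepsilon$ and whose queue lengths $Z_i(t)$ satisfy*
$$\frac1\tau\sum_{t\le\tau}\sum_i\mathbb EZ_i(t)\le\frac{C\Lambda^5L^2J^2\,n}{\varepsilon}\qquad\text{for every }\tau\le T.$$

## IV. Random Tolls on the Matching Polytope

For a vertex set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We use two known facts.

- **Edmonds [22].** The perfect matching polytope of a graph is given by $x\ge0$, $x(\delta(v))=1$ for every vertex $v$, and $x(\delta(S))\ge1$ for every set $S$ of odd size.
- **Cut counting [23].** For each integer $k\ge1$, a connected weighted graph on $\nu$ vertices has at most $\nu^{2k}$ cuts whose weight is at most $k$ times the minimum.

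**Theorem 4.** *Let $X$ lie in the perfect matching polytope of a simple graph on $\nu\ge2$ vertices. Give the edges independent uniform tolls $u_e\in[0,1]$, and let $\ell\ge\ln(2\nu)$. With probability at least $1-3\exp(-\ell)$, the smallest face containing $X$ contains a point $X'$ with*
$$\langle u,X'\rangle\le C_0\ell^2\|X\|^2,\qquad\langle X,X'\rangle\ge\tfrac13\|X\|^2,$$
*where $C_0$ is an absolute constant.*

We will keep $X$ unchanged on a set of edges of small total weight, and replace the rest by a sample of cheap edges. The following observation limits how much must be kept.

**Lemma 2.** *Let $X\ge0$ be edge weights on a simple graph, with every weighted degree equal to 1. A family of disjoint nonempty sets $W$ with $X(\delta(W))\le|W|/2$ has at most $8\|X\|^2$ members.*

*Proof.* Such a set contains weight at least $|W|/4$ on at most $|W|^2/2$ edges. By Cauchy–Schwarz, those edges contribute at least $1/8$ to $\|X\|^2$. □

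*Proof of Theorem 4.* Let $E$ be the support of $X$ and put $\rho=\|X\|^2$. Since $X(E)=\nu/2$, Cauchy–Schwarz gives $\rho\ge1/2$. Call a vertex set $S$ *thin* if $X(\delta(S))\le3/2$.

*1) Protecting thin cuts.* We construct $F_1\subseteq E$ with $X(F_1)\le C\rho$ such that, for every thin $S$,
$$\delta(S)\setminus F_1\text{ is empty, or equals }\delta(v)\setminus F_1\text{ for some vertex }v. \tag{2}$$

Start with the partition of the vertices into one part. While a thin set divides some part into two pieces of at least 12 vertices each, split that part accordingly. Suppose the process ends with $m$ parts, and let $F_0$ be the set of edges between parts. Then $X(F_0)\le\frac32(m-1)$.

If $m\ge2$, every part has at least 12 vertices, and the boundaries of the parts have total weight at most $3m$. At least half of the parts therefore have boundary weight at most 6. Lemma 2 gives $m\le16\rho$. In all cases $X(F_0)\le24\rho$.

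Call a vertex *bad* if its edges in $F_0$ weigh at least $1/10$, or if one of its edges weighs at least $1/100$. Call it *good* otherwise. There are at most $C\rho$ bad vertices. Let $F_1$ consist of $F_0$ and all edges at bad vertices. Then $X(F_1)\le C\rho$.

Now let $S$ be thin. In each part $W$, one of $W\cap S$ and $W\setminus S$ has at most 11 vertices; call it $W^\circ$. The set $\delta(S)\setminus F_0$ consists of the edges between $W^\circ$ and $W\setminus W^\circ$, over all parts. A good vertex in $W^\circ$ sends weight greater than $1-\frac1{10}-\frac{10}{100}=\frac45$ to $W\setminus W^\circ$. Since $\frac85>\frac32$, the sets $W^\circ$ contain at most one good vertex in total. Edges outside $F_1$ join two good vertices of the same part, so (2) follows.

*2) Removing weak cuts.* The *lift* of an edge set has two vertices $v^+,v^-$ for each vertex $v$. For each edge $ij$ it has the edges $i^+j^-$ and $j^+i^-$, both of weight $X_{ij}$.

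Start with $F=F_1$. While a connected component of the lift of $E\setminus F$ has a cut of weight less than $1/16$, add the edges underlying that cut to $F$. Each step increases the number of components. If there are $m'$ components at the end, then
$$X(F)\le X(F_1)+m'/16.$$

The lift of $E$ has unit degrees and squared norm $2\rho$. In that graph, the boundaries of the $m'$ components have total weight at most $4X(F)$. So at most $8X(F)$ components have boundary weight greater than $1/2$. By Lemma 2 there are at most $16\rho$ others. Hence $m'\le8X(F_1)+m'/2+16\rho$, which gives $X(F)\le C\rho$.

Put $E'=E\setminus F$. This set does not depend on the tolls.

*3) Sampling.* Let $\gamma$ be a sufficiently large constant multiple of $\ell$, and define
$$\pi_e=\min\{1,\gamma X_e\},\qquad H=\{e\in E':u_e\le\pi_e\}.$$
Set $\tilde X_e=X_e/\pi_e$ on $H$ and $\tilde X_e=0$ elsewhere. We claim that, with probability at least $1-\exp(-\ell)$, all real functions $\phi,\psi$ on the vertices satisfy
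$$\Big|\sum_{(i,j)}(\tilde X_{ij}-X_{ij})(\phi_i-\psi_j)^+\Big|\le\frac1{20}\sum_{(i,j)}X_{ij}\,|\phi_i-\psi_j| . \tag{3}$$
The sums run over ordered pairs with $ij\in E'$.

Regard $\phi$ and $\psi$ as one function on the $+$ and $-$ vertices of the lift. By integrating over level sets and summing over components, it suffices to prove (3) for the indicator of a nonempty proper subset of one component. The sum on the right is then the weight $w$ of a cut, and $w\in[k/16,(k+1)/16)$ for some integer $k\ge1$.

The sampled sum on the left has one independent term for each edge of $E'$. Every nonconstant term lies in $[0,2/\gamma]$, and the total variance is at most $2w/\gamma$. By Bernstein's inequality, (3) fails for this subset with probability at most $2\exp(-c\gamma k)$. By cut counting, at most $2(2\nu)^{2k+3}$ subsets correspond to a given $k$. Summing over $k$ proves the claim.

*4) Repairing degrees.* Assume (3). We find $z\ge0$, supported on $H$, such that $\frac34\tilde X+z$ has the same degrees as the restriction of $X$ to $E'$. By Farkas' lemma, it suffices to prove
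$$\sum_{e\in E'}\big(X_e-\tfrac34\tilde X_e\big)f_e\ge0$$
whenever $f_{ij}=\phi_i+\phi_j$ is nonnegative on $H$.

Put $a=\sum_{E'}X_e|f_e|$. Since $\sum\tilde X_e(-f_e)^+=0$, applying (3) to $(-\phi,\phi)$ gives $\sum_{E'}X_e(-f_e)^+\le a/20$. Hence $\sum_{E'}X_ef_e\ge0.9a$. Applying (3) to $(\phi,-\phi)$ gives $\sum\tilde X_ef_e\le1.05a$. As $0.9>\frac34\cdot1.05$, the vector $z$ exists.

*5) Checking the conclusions.* Define $X'=X$ on $F$ and $X'=\frac34\tilde X+z$ on $E'$. This vector is nonnegative, has unit degrees, and is supported on $E$. By (2), $X'(\delta(S))=X(\delta(S))$ for every thin $S$. For any other $S$, (3) with $\phi=\psi=\mathbb 1_S$ gives
$$X'(\delta(S))\ge\tfrac34\cdot\tfrac9{10}\,X(\delta(S))>\tfrac{81}{80}.$$
Thus $X'$ satisfies all of Edmonds' constraints, with equality wherever $X$ does. It lies in the smallest face containing $X$.

Since $X'\le1$, we have $\langle u,X'\rangle\le X(F)+u(H)$. Moreover $\mathbb Eu(H)=\sum_{E'}\pi_e^2/2\le\gamma^2\rho/2$. By (1), $u(H)\le\gamma^2\rho+\ell$ except with probability $\exp(-\ell)$. As $\rho\ge1/2$, this proves the toll bound.

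Finally, $\langle X,X'\rangle\ge\frac34Z$, where $Z=\sum_FX_e^2+\sum_{E'}X_e\tilde X_e$. This sum has mean $\rho$, and its nonconstant terms are at most $\gamma^{-2}$. By (1), $Z\ge\rho/2-\ell/\gamma^2\ge4\rho/9$ except with probability $\exp(-\ell)$. □

## V. Regret Analysis

### A. The cost of optimism

Suppose $e\in A_t$ uses an arm that has been used $N$ times before. Define
$$\beta_t(e)=\min\{1,4\sqrt{\Lambda/(N+1)}\},\qquad b_t=\sum_{e\in A_t}\beta_t(e),\qquad\tilde u_e=u_e+1/n.$$
Summing the harmonic series for each arm gives
$$\sum_{t:\,e\in A_t}\beta_t(e)^2\le16J\Lambda^2\qquad\text{for every pair }e. \tag{4}$$

**Lemma 3.** *With probability at least $1-2\exp(-\Lambda)$, the following hold for all $t$ and all nonnegative sequences $(a_t)$:*
$$g_t+b_t-\lambda_tu(A_t)\ge\max_{x\in\mathcal X_t}\langle\theta_t-\lambda_tu,x\rangle, \tag{5}$$
$$\sum_ta_tb_t\le G\Big(\sum_ta_t^2v_t\Big)^{1/2}, \tag{6}$$
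$$\sum_t\lambda_t^2v_t\le48G^2\Lambda. \tag{7}$$

*Proof.* Successive outcomes of a fixed arm are i.i.d. By Hoeffding's inequality and a union bound over arms and sample sizes, every empirical mean is within $\sqrt{2\Lambda/N}$ of its expectation, except with probability $\exp(-\Lambda)$. On this *confidence event*, $\bar p\ge p$ for all arms, and $\bar p-p\le\beta_t(e)$ for the arms used. The choice of schedule then gives (5).

Each $1/\tilde u_e$ is at most $n$ and has mean $\ln(n+1)\le\Lambda$. By (1), the sum of $1/\tilde u_e$ over pairs ever active together is at most $3P\Lambda$, except with probability $\exp(-\Lambda)$. Together with (4), this gives
$$\sum_t\sum_{e\in A_t}\beta_t(e)^2/\tilde u_e\le G^2.$$
Since $\tilde u(A_t)\le v_t$, Cauchy–Schwarz gives (6).

Every chosen pair has $\lambda_tu_e\le1$, since otherwise removing it would improve the objective. Also $|A_t|\le\sqrt P\le G$. Hence $u(A_t)\le\sqrt{V_{t-1}}$ and $V_t\le3V_{t-1}$. As $V_T\le2nT$,
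$$\sum_tv_t/V_{t-1}\le3\sum_tv_t/V_t\le3\ln V_T\le3\Lambda,$$
which is (7). □

### B. What the paid toll reveals

The next lemma is the reason that no tuning is needed. It shows that if the scheduler pays little toll, then no fractional schedule of small norm is much better than the schedule it chose.

**Lemma 4.** *Fix a frame $t$ and a number $\mu>0$, and let $\ell=3\Lambda$. There is a number $\rho\ge0$ such that the following holds with probability at least $1-4\exp(-\ell)$. If (5) holds and $12C_0\ell^2\lambda_t\le\mu$, then*
$$\mu\rho\le8b_t+C\Lambda\mu v_t, \tag{8}$$
*and every $y\in\mathcal X_t$ satisfies*
$$\langle\theta_t,y\rangle-g_t+\lambda_tu(A_t)\le b_t+5\mu+\mu\big(\sqrt\rho\,\|y\|-\rho/4\big). \tag{9}$$

*Proof.* If no pair can be scheduled, take $\rho=0$. Otherwise let $X$ maximize $\langle\theta_t,x\rangle-\frac\mu2\|x\|^2$ over $\mathcal X_t$. This point does not depend on the tolls. Put $\rho=\|X\|^2$ and $h=\langle\theta_t-\mu X,X\rangle$. First-order optimality says
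$$\langle\theta_t,x\rangle\le h+\mu\langle X,x\rangle\qquad\text{for all }x\in\mathcal X_t, \tag{10}$$
with equality at $X$.

We now pass to perfect matchings. Let $s=|\mathcal U_t|$ and $k=\min\{B_t,\lfloor s/2\rfloor\}$. Add a set $\mathcal D_1$ of $s-2k$ dummy vertices, adjacent to all active users. Add a set $\mathcal D_2$ of $2k$ dummy vertices, adjacent to all active users and to each other. The perfect matchings of this graph restrict to exactly the matchings of at most $k$ pairs of active users.

Extend $X$ to a point $\hat X$ of the perfect matching polytope, and average it over permutations of each $\mathcal D_m$. Every edge at a vertex of $\mathcal D_m$ then has weight at most $2/|\mathcal D_m|$. So the dummy edges contribute at most 4 to the inner product of $\hat X$ with any point of the polytope. In particular, $\rho\le\|\hat X\|^2\le\rho+4$.

Apply Theorem 4 to $\hat X$, with auxiliary tolls on the dummy edges, and delete those edges from the resulting point. We obtain $X'\in\mathcal X_t$ with
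$$\langle u,X'\rangle\le C_0\ell^2(\rho+4),\qquad\langle X,X'\rangle\ge\rho/3-4.$$
Equality in (10) defines a face containing $\hat X$, so equality holds at $X'$. Using $X'$ in (5) gives
$$g_t+b_t-\lambda_tu(A_t)\ge h+\mu\Big(\frac\rho3-4\Big)-\frac\mu{12}(\rho+4)\ge h+\frac{\mu\rho}4-5\mu. \tag{11}$$
By (10), $\langle\theta_t,y\rangle\le h+\mu\sqrt\rho\,\|y\|$. Combining this with (11) proves (9).

For (8), note that $\sum_e(X_e-8u_e)^+$ has mean $\rho/16$ and terms in $[0,1]$. By (1), it is at most $\rho/8+\ell$, except with probability $\exp(-\ell)$. Then (10) gives
$$g_t\le h+\mu X(A_t)\le h+\mu\big(\rho/8+\ell+8u(A_t)\big).$$
Comparing with (11) yields $\mu\rho/8\le b_t+\mu(5+\ell+8u(A_t))$, which implies (8). □

### C. Proof of Theorem 1

Round $\lambda_t$ up to the nearest number of the form $4G\cdot2^{-k}$, and let $\mu_t$ be $12C_0(3\Lambda)^2$ times the result. Then $\mu_t\le C\Lambda^2\lambda_t$, and $\mu_t$ belongs to a fixed set of at most $2\Lambda$ values.

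Apply Lemma 4 to every frame and every value in this set. With probability at least $1-C\exp(-\Lambda)$, all of these conclusions and those of Lemma 3 hold. The complementary event contributes $O(1)$ to $R(T)$. Let $\rho_t$ be the number associated with $(t,\mu_t)$, and write
$$\Delta_t=\mathrm{OPT}_t-\langle\theta_t,y_t\rangle,\qquad\Delta=\sum_t\Delta_t,\qquad\Psi=\sum_t(1+\|y_t\|^2).$$
Since $\sqrt\rho\,\|y\|-\rho/4\le\|y\|^2$, inequality (9) gives
$$d_t+\lambda_tu(A_t)\le\Delta_t+b_t+5\mu_t+\mu_t\min\{\|y_t\|^2,\sqrt{\rho_t}\,\|y_t\|\}. \tag{12}$$

*The price does not fall too far.* Divide (12) by $\lambda_t$, drop $d_t\ge0$, and sum using the first term of the minimum. We have $1/\lambda_t\le\sqrt{V_T}/(4G)$, and (6) gives $\sum_tb_t\le G\sqrt{V_T}$. Therefore
$$V_T\le\frac{\Delta\sqrt{V_T}}{4G}+\frac{V_T}4+C\Lambda^2\Psi .$$
It follows that $\sqrt{V_T}\le\Delta/(3G)+C\Lambda\sqrt\Psi$, and so
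$$\sum_tb_t\le\Delta/3+CG\Lambda\sqrt\Psi. \tag{13}$$

*A high price loses little reward.* By (7), $\sum_t\mu_t^2v_t\le CG^2\Lambda^5$. Multiply (8) by $\mu_t$, sum, and apply (6) with $a_t=\mu_t$. This gives
$$\sum_t\mu_t^2\rho_t\le8\sum_t\mu_tb_t+C\Lambda\sum_t\mu_t^2v_t\le CG^2\Lambda^6 .$$
Since $v_t\ge1$ and $\Psi\ge T$, Cauchy–Schwarz now yields
$$\sum_t\big(5\mu_t+\mu_t\sqrt{\rho_t}\,\|y_t\|\big)\le CG\Lambda^3\sqrt\Psi. \tag{14}$$

Sum (12) using the second term of the minimum, and substitute (13) and (14). The result is $\sum_td_t\le\frac43\Delta+CG\Lambda^3\sqrt\Psi$. □

## VI. Lower Bounds

We use independent acknowledgements and rate vectors with $r_1+r_2=1$. Both constructions rely on the standard change of measure [24], in the following form.

Let $\eta\le1/4$. Suppose environments $1,\dots,K$ differ from environment 0 on disjoint sets of arms, with all success probabilities in $[\frac12-\eta,\frac12+\eta]$. Let $N_j\le T$ count the uses of the $j$th set, and let $N=\sum_jN_j$. Each use contributes at most $16\eta^2$ to the relative entropy between environments 0 and $j$. Pinsker's and Jensen's inequalities give
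$$\frac1K\sum_j\mathbb E_jN_j\le\frac{\mathbb E_0N}K+T\sqrt{\frac{8\eta^2\,\mathbb E_0N}K}. \tag{15}$$

*Proof of Theorem 2(a).* Put $K=\lfloor L/2\rfloor\ge2$ and $m=K\lfloor n/(2K)\rfloor\ge n/4$. Activate $m$ *anchors*, divided into $K$ equal classes, and $m$ *seekers*. Each seeker independently has a uniformly random favorite class. A seeker paired with an anchor of its favorite class succeeds with probability $\frac12+\eta$. Every other pair succeeds with probability $\frac12$. There are at most $2K\le L$ clusters.

Generate the favorites by letting each seeker draw a uniformly random anchor. The expected number of distinct anchors drawn exceeds $0.63m$. The genie therefore earns at least $m/2+0.63\eta m$ per frame in expectation.

Fix one seeker and condition on the other favorites. Apply (15), where environment 0 gives this seeker no favorite, so that $N\le T$. With $\eta=\min\{1/4,\sqrt{K/(800T)}\}$, the seeker meets its favorite class in at most $0.6T$ frames in expectation. The average regret is at least $0.03\eta mT$. □

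*Proof of Theorem 2(b).* Put $h=\lfloor(n-1)/2\rfloor$ and
$$k=\min\{B,\lfloor L/2\rfloor-1,\lfloor h/2\rfloor\}\ge\min\{L,B\}/8.$$
Activate $h$ left users and $h+1$ right users. Pairs within a side succeed with probability $\frac12$. Crossing pairs succeed with probability $\frac12-\eta$, apart from the exceptions below.

Take $k$ disjoint groups of $\lfloor h/k\rfloor$ left users. Choose one crossing arm at each group, uniformly subject to the right endpoints being distinct. Switch each chosen arm *on* independently with probability $\frac12$, which raises its success probability to $\frac12+\eta$. There are at most $2+2k\le L$ clusters.

After any $j$ disjoint crossing pairs are removed, the remaining users can form $h-j$ pairs within sides. So the genie can use all switched-on arms and fill the rest of a maximum-size schedule without crossing. The learner thus loses at least $\eta$ for each switched-on arm it omits, and a further $\eta$ for each other crossing arm it uses.

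Fix a group and condition on the choices and switches of the other groups. Its chosen arm is uniform over $K=\lfloor h/k\rfloor(h+2-k)M$ candidates, where
$$\frac{h^2M}{4k}\le K\le\frac{n^2M}{4k}.$$
Take $\eta=\sqrt{K/(32T)}$, which is at most $1/4$ by the assumption on $T$. Let environment 0 have this group's arm off.

If $\mathbb E_0N\ge T/4$, the group contributes expected regret at least $\eta T/4$ when its arm is off. Otherwise the right side of (15) is at most $T/2$, and the group contributes at least $\eta T/2$ when its arm is on. Summing over groups, the average regret is at least $k\eta T/8\ge cn\sqrt{kMT}$. □

## VII. Queue-Driven Scheduling

When weights depend on past decisions, they also depend on the tolls, and Lemma 4 does not apply. For clustered environments there is a substitute that holds for all contexts at once.

**Lemma 5.** *Suppose there are $L$ clusters, and let $D=4\Lambda^2L^2J$. With probability at least $1-\exp(-\Lambda)$, every context with arbitrary nonnegative weights has an optimal schedule of total toll at most $D$.*

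*Proof.* For every $k$, any two disjoint sets of $k$ users are joined by a pair of toll at most $4\Lambda/k$, except with total probability
$$\sum_{k\ge1}n^{2k}\exp(-4\Lambda k)\le\exp(-\Lambda).$$
Split an optimal schedule into blocks as in Lemma 1. Within each block, repeatedly match the cheapest remaining pair of a first and a second member. This preserves the reward and costs at most $\sum_{k\le n/2}4\Lambda/k\le4\Lambda^2$ per block. □

*Proof of Theorem 3(a).* With $P=n^2$, the proof of Lemma 3 applies to adaptive contexts, by summing over all pairs. Then (5) and Lemma 5 give
$$d_t+\lambda_tu(A_t)\le b_t+\lambda_tD.$$
Dividing by $\lambda_t$ and summing as before gives $V_T\le1+T+V_T/4+DT$. Hence $\sum_tb_t\le2G\sqrt{DT}$. Since $V_{t-1}\ge t$, we also have $\sum_t\lambda_t\le8G\sqrt T$. Thus $\sum_td_t\le10GD\sqrt T$. The failure events contribute $O(1)$. □

For part (b), all users are active. Their queues start empty and evolve as
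$$Z_i(t+1)=\big(Z_i(t)+\alpha_i(t)-\sigma_i(t)\big)^+.$$
Here $\alpha_i(t)\in[0,1]$ is the arrival, and $\sigma_i(t)$ is the scheduled rate times the acknowledgement bit. Short queues are padded, so feedback is always received. The vector of arrivals, states and $B_t$ is i.i.d. across frames. *Slack $\varepsilon$* means that some randomized policy, using only the current states and $B_t$, offers each user $i$ mean service at least $\mathbb E\alpha_i+\varepsilon$.

*Proof of Theorem 3(b).* Run Algorithm 1 with the constant price $\lambda=160nJ\Lambda^3$ and the weights $w_i(t)=\omega_i(t)Z_i(t)$, which may exceed 1. Initially $\omega_i=1$. After a pair $e$ is scheduled, update each $i\in e$ by
$$\omega_i(t+1)=\max\Big\{\frac12,\ \omega_i(t)-\frac{\beta_t(e)^2}{\lambda\tilde u_e}\Big\}.$$
Leave the other $\omega_i$ unchanged. Define
$$\Phi_t=\tfrac12\sum_i\omega_i(t)Z_i(t)^2,\qquad\Gamma_t=\tfrac12\sum_i\big(\omega_i(t)-\omega_i(t+1)\big)Z_i(t+1)^2\ge0 .$$
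Expanding the squares gives
$$\Phi_{t+1}-\Phi_t\le n/2+\sum_iw_i(t)\big(\alpha_i(t)-\sigma_i(t)\big)-\Gamma_t.$$
The weights are determined before frame $t$, so the slack condition gives $\mathbb E\,\mathrm{OPT}_t\ge\mathbb E\sum_iw_i(t)(\alpha_i(t)+\varepsilon)$. Consequently
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\frac n2-\frac\varepsilon2\sum_i\mathbb EZ_i(t)+\mathbb E[d_t-\Gamma_t]. \tag{16}$$

With probability at least $1-3\exp(-\Lambda)$, the confidence event holds, Lemma 5 holds, and by (1) $\sum_j1/\tilde u_{ij}\le5n\Lambda$ for every $i$. By (4), the decrements of each $\omega_i$ then total at most $1/2$, so they are never truncated. On this event, optimism gives
$$d_t\le\lambda D+\sum_{e=\{i,j\}\in A_t}\big[(w_i+w_j)\beta_t(e)-\lambda u_e\big].$$
Since $w_i\le Z_i(t+1)+1$ and $\beta_t(e)\le1$, the arithmetic–geometric mean inequality gives
$$w_i\beta_t(e)\le1+\frac{\lambda\tilde u_e}2+\frac{\beta_t(e)^2Z_i(t+1)^2}{2\lambda\tilde u_e}.$$
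Summing over scheduled users yields $d_t-\Gamma_t\le\lambda D+n+\lambda/2$.

Off this event, $d_t\le nT$, which contributes $O(1)$ in expectation. Sum (16) over $t\le\tau$ and use $\Phi_1=0\le\Phi_{\tau+1}$. The average backlog is at most $C\lambda D/\varepsilon$, as claimed. □

## VIII. Conclusion

We determined, up to logarithmic factors, how the regret of joint user and rate selection depends on the number of users, the number of clusters and the horizon. The optimal rate is attained in polynomial time without identifying the clusters or their number, through a guarantee that holds in every environment.

The results assume finite alphabets, and we have not optimized the logarithms or the dependence on $Q$. We do not claim that the dependence on $L$ in Theorem 3 is optimal. Extending the selection guarantee to the continuous channel-state classes of [1] remains open.
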